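# ON THE SHARP RELATION BETWEEN SHAPLEY CONTEXT VARIANCE AND INTERACTION ENERGY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Shapley attribution is the mean of an effect that changes with its context. Recent work proved that, for a coalition of $c$ out of $n$ players, the interaction energy of the next order is at least $(c+1)^2/(c(n-c))$ times the variance of this effect. We determine the exact range of the ratio of energy to variance. Its endpoints are $(c+1)/c$ times the extreme zeros of the Laguerre polynomial $L_{n-c}^{(c)}$. The lower endpoint exceeds the earlier constant whenever $n-c\ge2$, by a factor that can be of order $n$. We then solve the problem at every higher order, with optimal constants in both directions and all cases of equality. The main tool expresses the variance left after a low-order fit as a quadratic form in interaction effects with strictly positive coefficients. Finally, we add a term to the sharp next-order bound which shows that its decay in $n$ comes only from dependence on the size of the context.

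## 1 INTRODUCTION

The Shapley value (Shapley, 1953) scores a feature by its average effect over random sets of other features, called contexts. The variance of that effect measures what the average leaves out. Anonymous (2026) calls this quantity *Shapley context variance* and proposes it as a test for hidden interactions. The guarantee behind the test is Theorem 4.3 of that paper. For a coalition $C$ of $c$ out of $n$ players, it states that

$$\sum_{j\notin C}\mathcal E_{C\cup j}\ \ge\ \frac{(c+1)^2}{c(n-c)}\,\sigma_C^2, \tag{1}$$

where $\sigma_C^2$ is the context variance and $\mathcal E_{C\cup j}$ is the mean squared interaction effect of $C\cup j$.

Three examples with $c=1$ show how widely the ratio of energy to variance can range. If the effect of a feature is the fraction of other features present, the ratio is about $12/n$. If the effect is the indicator of one particular partner, the ratio is $4$. If it is the parity of the context, the ratio is about $4n$.

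> *Exactly how much interaction energy, at each order, is compatible with a given amount of context dependence, and which games are extremal?*

For a single player, the variance of the marginal contribution was studied by Kargin (2003) as Shapley uncertainty, and later by Heese et al. (2023). Equation (1) is the closest result to ours and the strongest comparison with interaction energy that we know of. Its proof conditions on an inclusion probability and bounds the two resulting parts of the variance separately. We work directly with the unconditional distribution, which is the law of a Pólya urn. Orthogonal decompositions for such laws are due to Peccati (2004); see also El-Dakkak & Peccati (2006).

A second body of work concerns Poincaré inequalities. Under the uniform measure on the cube, the higher-order $L^2$ inequality follows from the Fourier expansion, and Han & Li (2026) give $L^p$ versions. Chang & Chen (2025) represent the Fourier weight above degree one by second derivatives and a nonnegative kernel. Both use independent coordinates. In our setting the coordinates are dependent, and each order has its own distribution. In one dimension, Milovanović & Milovanović (1982; 1997) obtain optimal constants for difference inequalities through orthogonal polynomials and eigenvalue problems. The connection between Laguerre polynomials and linear birth and death rates goes back to Karlin & McGregor (1958). Our final one-dimensional calculation is of this classical kind.

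Our main result, Theorem 4.1, gives the optimal lower and upper constants for all $n$, all $c$ and all orders. Its first case strictly improves Equation (1). The step that makes this possible is a positive representation of residual variance (Theorem 3.2), which forces the extremal effects to depend on context size alone, up to lower-order terms. Proposition 4.3 gives the order of magnitude of the constants. Theorem 4.4 shows that variation among contexts of equal size requires energy at a rate that does not decay with $n$.

## 2 CONTEXT-WISE EFFECTS AND RESIDUAL VARIANCE

This section fixes notation and extends the two sides of Equation (1) to higher orders.

### 2.1 Context Variance and Interaction Energy

Let $v:2^N\to\mathbb R$ be a game with $n$ players. Fix a nonempty $C\subsetneq N$, and put $c=|C|$, $M=N\setminus C$ and $m=n-c$. For a context $T\subseteq M$ of size $t$, the effect of $C$ and the probability of $T$ are

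$$f(T)=\Delta_Cv(T)=\sum_{L\subseteq C}(-1)^{c-|L|}v(T\cup L),\qquad p_C(T)=\frac{c\,t!\,(n-t-1)!}{n!}.$$

Following Anonymous (2026), set $\sigma_C^2=\operatorname{Var}_{p_C}f$ and $\mathcal E_C=\mathbb E_{p_C}f^2$. We have $\Delta_Rf=\Delta_{C\cup R}v$ for $R\subseteq M$. Every function $f:2^M\to\mathbb R$ is the effect of $C$ in some game, namely $v(S)=\mathbf 1\{C\subseteq S\}f(S\setminus C)$.

Write $(a)_d=a(a+1)\cdots(a+d-1)$. The Pólya law on subsets of $M$ is

$$\pi^M_{a,b}(T)=\frac{(a)_t(b)_{m-t}}{(a+b)_m}.$$

It draws $q\sim\mathrm{Beta}(a,b)$ and then includes each player independently with probability $q$. In this notation, $p_C=\pi^M_{1,c}$.

### 2.2 Context Dependence Beyond a Given Order

Let $x_j=\mathbf 1\{j\in T\}$ and $x^S=\prod_{j\in S}x_j$. Let $\mathcal P_d$ be the span of the $x^S$ with $|S|\le d$. For $1\le r\le m$, define

$$\mathcal E_{C,r}=\sum_{R\subseteq M,\ |R|=r}\mathcal E_{C\cup R},\qquad \sigma^2_{C,r}=\min_{g\in\mathcal P_{r-1}}\mathbb E_{p_C}(f-g)^2. \tag{2}$$

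At $r=1$ these are the energy and variance in Equation (1). For every $r$, both vanish exactly when $f\in\mathcal P_{r-1}$. A lower bound on $\mathcal E_{C,r}$ must therefore discount this part of $f$, as the *residual variance* $\sigma^2_{C,r}$ does.

Allowing a different fit for each context size gives the *within-size residual variance*

$$\tau^2_{C,r}=\min_{g_0,\dots,g_m\in\mathcal P_{r-1}}\mathbb E_{p_C}\big(f(T)-g_{|T|}(T)\big)^2\ \le\ \sigma^2_{C,r}.$$

In particular, $\tau^2_{C,1}=\mathbb E\operatorname{Var}(f\mid |T|)$.

## 3 INTERACTION STRUCTURE IN FULL CONTEXT VARIANCE

We give two exact expressions for the residual variance. Both are proved in Appendix A.

### 3.1 Decomposition by Interaction Order

For $R\subseteq M$ with $|R|=d$, let $\beta_R$ be the mean of $\Delta_{C\cup R}v(T)$ under $T\sim\pi^{M\setminus R}_{1+d,\,c+d}$.

**Proposition 3.1** (Decomposition of full context variance)**.** *For $1\le r\le m$, we have $\sigma^2_{C,r}=\sum_{d=r}^mV_d$, where*

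$$V_d=\frac{d!\,(c)_d}{(c+1)_{2d}}\sum_{J\subseteq M,\ |J|\le d}\binom{c+2d-1}{d-|J|}^{-1}\Bigg(\sum_{J\subseteq R\subseteq M,\ |R|=d}\beta_R\Bigg)^2. \tag{3}$$

Theorem 4.2 of Anonymous (2026) gives a sum of squares for the variance conditional on $q$. Equation (3) does so for the full variance. It is a Pólya-urn Hoeffding decomposition in the sense of Peccati (2004), written out for effects that need not be symmetric.

### 3.2 A Positive Representation

Let $\mathcal F_r$ be the set of pairs $(R,T)$ of disjoint subsets of $M$ with $|R|=r$. Let $\nabla_rf$ be the vector indexed by $\mathcal F_r$ with entries $\Delta_Rf(T)$.

**Theorem 3.2** (Positive representation of residual variance)**.** *Let $a,b\ge1$ and $1\le r\le m$. There is a symmetric matrix $\Gamma$ with strictly positive entries such that, for every $f:2^M\to\mathbb R$,*

$$\min_{g\in\mathcal P_{r-1}}\mathbb E_{\pi^M_{a,b}}(f-g)^2=(\nabla_rf)^\top\,\Gamma\,(\nabla_rf). \tag{4}$$

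By polarization, two functions whose $r$-th derivatives are all nonnegative have nonnegatively correlated residuals. For $r=1$, this consequence is a case of the FKG inequality (Fortuin et al., 1971). For $r=2$, its analogue under the uniform measure appears in Chang & Chen (2025).

## 4 SHARP BOUNDS FOR DIAGNOSING CONTEXT DEPENDENCE

Fix $1\le r\le m$, and let $k=c+r$ be the order of the interactions in $\mathcal E_{C,r}$. Proofs for this section are in Appendices B and C.

### 4.1 Optimal Constants at Every Order

Let $\lambda^-$ and $\lambda^+$ be the minimum and maximum of

$$\frac{\int_0^\infty P(z)^2\,z^{k+r-1}e^{-z}\,dz}{\int_0^\infty P(z)^2\,z^{k-1}e^{-z}\,dz} \tag{5}$$

over nonzero real polynomials $P$ of degree at most $n-k$. They are the extreme eigenvalues of an explicit band matrix of size $n-k+1$, given in Equation (19).

**Theorem 4.1** (Sharp comparison of variance and energy)**.** *For every game,*

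$$K^-\sigma^2_{C,r}\ \le\ \mathcal E_{C,r}\ \le\ K^+\sigma^2_{C,r},\qquad K^\pm=\frac{k}{c\,r!}\,\lambda^\pm. \tag{6}$$

*Both constants are optimal. For each sign there is a function $f^\pm\notin\mathcal P_{r-1}$, depending only on $|T|$, such that equality holds exactly when $f\in\mathbb Rf^\pm+\mathcal P_{r-1}$.*

At the next order, the constants and extremizers can be written with the Laguerre polynomials $L^{(\alpha)}_s(z)=\sum_{i=0}^s\binom{s+\alpha}{s-i}(-z)^i/i!$.

**Corollary 4.2** (Sharp next-order bound)**.** *Let $\xi_1<\dots<\xi_m$ be the zeros of $L^{(c)}_m$. Then*

$$\frac{c+1}{c}\,\xi_1\,\sigma_C^2\ \le\ \sum_{j\notin C}\mathcal E_{C\cup j}\ \le\ \frac{c+1}{c}\,\xi_m\,\sigma_C^2. \tag{7}$$

*The two bounds are attained by $f(T)=L^{(c-1)}_{m-t}(z)/L^{(c-1)}_{m-t}(0)$ at $z=\xi_1$ and $z=\xi_m$, respectively.*

The two lowest coefficients of $L_m^{(c)}$ give $\sum_i1/\xi_i=m/(c+1)$. Thus Equation (1) is the lower bound in Equation (7) with $\xi_1$ replaced by $(\sum_i1/\xi_i)^{-1}$. Since the zeros are positive, it is strictly weaker for every $m\ge2$. The upper bound gives the complementary guarantee: it limits the energy that is missed when a coalition with small variance is not inspected further.

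**Proposition 4.3** (Size of the optimal constants)**.** *Let $\xi=\xi_{n,k}$ be the smallest zero of $L^{(k-1)}_{n-k+1}$. Then*

$$\xi^r\le\lambda^-\le(\xi+r-1)^r,\qquad \Big(\frac{k^2}{4n}\Big)^r\le\lambda^-\le\Big(\frac{4k^2}{n}\Big)^r,\qquad n^r\le\lambda^+\le(8n)^r. \tag{8}$$

In particular, Equation (7) improves Equation (1) by a factor of at least $(c+1)(n-c)/(4n)$. At $c=\lfloor n/2\rfloor$, this is at least $n/16$.

### 4.2 Variation Among Contexts of Equal Size

For fixed $c$ and $r$, the constant $K^-$ has order $n^{-r}$. The within-size part of the variance does not suffer this loss.

**Theorem 4.4** (Dimension-free refinement)**.** *With $\xi=\xi_{n,k}$, every game satisfies*

$$\mathcal E_{C,r}\ \ge\ K^-\big(\sigma^2_{C,r}-\tau^2_{C,r}\big)+\frac kc\,\frac{(\xi+1)_r}{r!}\,\tau^2_{C,r}. \tag{9}$$

*In particular, $\mathcal E_{C,r}\ge\frac kc\tau^2_{C,r}$, and for fixed $c,r$ no constant larger than $k/c$ works for all $n$. At $r=1$, Equation (9) reads*

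$$\sum_{j\notin C}\mathcal E_{C\cup j}\ \ge\ \frac{c+1}{c}\Big(\xi_1\,\sigma_C^2+\mathbb E\operatorname{Var}\big(\Delta_Cv(T)\,\big|\,|T|\big)\Big). \tag{10}$$

Equation (10) keeps the optimal coefficient of $\sigma_C^2$ and adds a second term. Suppose the next-order energy is at most $A$ times its minimum for the given variance. Then context size explains all but a fraction $(A-1)\xi_1$ of that variance. For fixed $A$ and $c$, this fraction is $O(1/n)$.

## 5 EVALUATION

We evaluate the bounds in cases that can be computed by hand.

### 5.1 Analytical Examples

For $n=3$ and $c=1$, the zeros of $L_2^{(1)}$ are $3\pm\sqrt3$. The ratio of energy to variance therefore ranges over $[6-2\sqrt3,\ 6+2\sqrt3]$, whereas Equation (1) gives the lower bound $2$. The minimum is attained when $f$ equals $1-\sqrt3$, $\sqrt3-2$ and $1$ on contexts of size $0$, $1$ and $2$.

In the attention example of Anonymous (2026), the board feature has effects $3$, $1$ and $1/2$ at these sizes. Equation (3) splits its variance $7/6$ into $V_1=25/24$ and $V_2=1/8$. Its next-order energy is $5.5$. The earlier lower bound is about $2.33$, and Equation (7) gives approximately $[2.96,\ 11.04]$.

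For a higher-order case, take $n=4$, $c=1$ and $r=2$. Then $K^\pm=36\pm6\sqrt{21}$.

### 5.2 Many Players

For fixed $c$, it is classical that $4m\xi_1\to j_{c,1}^2$ as $m\to\infty$, where $j_{c,1}$ is the first positive zero of the Bessel function $J_c$ (Szegő, 1975, §8.1). This gives the following limits for $n$ times the lower constant at $r=1$.

| $c$ | Equation (1) | Optimal | Ratio |
|---|---|---|---|
| 1 | 4.00 | 7.34 | 1.84 |
| 2 | 4.50 | 9.89 | 2.20 |
| 3 | 5.33 | 13.57 | 2.54 |

## 6 CONCLUSION

We found the exact range of interaction energy allowed by a given residual context variance, for every number of players, coalition size and order. Up to lower-order terms, the extremal effects depend only on how many players are present. Variation among contexts of equal size certifies energy with a constant independent of $n$, which supports reporting it alongside the full variance. All bounds concern the exact quantities; we have not studied the error of estimating them from samples.

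## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The appendices contain complete proofs, and Appendix B.1 states the classical results on matrices and Laguerre polynomials that they use. No experiments were run.

## A PROOFS FOR THE VARIANCE REPRESENTATIONS

### A.1 Orthogonal Components Under Pólya Laws

Fix $a,b\ge1$ and put $\theta=a+b$. Three properties of $\pi^M_{a,b}$ follow from its definition:

- The law of $T\cap S$ is $\pi^S_{a,b}$.
- Given $T\cap S$ with $|T\cap S|=u$, the law of $T\setminus S$ is $\pi^{M\setminus S}_{a+u,\,b+|S|-u}$.
- $\mathbb E\,x^S=(a)_{|S|}/(\theta)_{|S|}$.

For subsets $S,S'$ of size $d$, with $u=|T\cap S|$ and $e=|S'\setminus S|$, define

$$h_d^{a,b}=\frac{(a)_d(b)_d}{(\theta)_{2d}}\cdot\frac{\theta+2d-1}{\theta+d-1},\qquad H_S^{a,b}(T)=h_d^{a,b}\,\frac{(-1)^{d-u}(\theta)_d}{(a)_u(b)_{d-u}},$$

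$$G_d^\theta(S,S')=\frac{e!}{(\theta+d)_e},\qquad \beta_S^{a,b}(f)=\mathbb E_{\pi^{M\setminus S}_{a+d,b+d}}[\Delta_Sf].$$

We omit superscripts when the parameters are $(a,b)$. Note that $H_\emptyset=1$.

The next lemma is an explicit form of the urn decomposition cited in Section 3.1. Its last part expresses least-squares coefficients as averaged derivatives, as is also the case for the top-order Faith-Shap coefficients (Tsai et al., 2023).

**Lemma A.1** (Orthogonal components)**.**

1. *For $j\in S$, $\Delta_jH_S^{a,b}=H_{S\setminus j}^{a+1,b+1}$. Consequently, $H_S-x^S$ is a combination of monomials indexed by proper subsets of $S$.*
2. *$\mathbb E[H_SH_{S'}]$ is zero if $|S|\ne|S'|$, and equals $h_dG_d(S,S')$ if $|S|=|S'|=d$.*
3. *Every $f$ satisfies $f=\sum_{S\subseteq M}\beta_S(f)H_S$.*

*Proof.* (1) For $j\notin T$, subtracting the values at $u+1$ and $u$ gives

$$\Delta_jH_S(T)=h_d\,\frac{(-1)^{d-1-u}(\theta)_d(\theta+d-1)}{ab\,(a+1)_u(b+1)_{d-1-u}}.$$

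The claim follows because

$$h_d^{a,b}(\theta)_d(\theta+d-1)=\frac{(a)_d(b)_d(\theta+2d-1)}{(\theta+d)_d}=ab\,(\theta+2)_{d-1}\,h_{d-1}^{a+1,b+1}.$$

Iterating gives $\Delta_SH_S=1$. Since $H_S$ depends only on $T\cap S$, this proves the second statement.

(2) Let $|S|=d$. If $g$ depends only on $T\cap S$, the definition of $H_S$ gives $\mathbb E[H_Sg]=h_d\Delta_Sg(\emptyset)$. This is $h_d$ times the coefficient of $x^S$ in $g$. For $|S'|\le d$ and $e=|S'\setminus S|$, take

$$g=\mathbb E\big[x^{S'}\mid T\cap S\big]=x^{S'\cap S}\,\frac{\big(a+\sum_{i\in S}x_i\big)_e}{(\theta+d)_e}.$$

This polynomial has degree at most $|S'|$, so the coefficient vanishes if $|S'|<d$. If $|S'|=d$, then $|S\setminus S'|=e$ and the coefficient is $e!/(\theta+d)_e$. By (1), we may now replace $x^{S'}$ by $H_{S'}$.

(3) By (1), the $H_S$ form a basis. Write $f=\sum_S\gamma_SH_S$. For $|R|=d$,

$$\Delta_Rf=\sum_{S\supseteq R}\gamma_SH^{a+d,b+d}_{S\setminus R}.$$

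Take expectations under $\pi^{M\setminus R}_{a+d,b+d}$. By (2), only $S=R$ contributes, so $\gamma_R=\beta_R(f)$. □

The matrix $G_d$ has positive entries. It is also positive definite, since $h_dG_d$ is the Gram matrix of linearly independent functions. It depends on $a$ and $b$ only through $a+b$, which is essential in Section A.3.

### A.2 Proof of Proposition 3.1

*Proof.* Take $(a,b)=(1,c)$. Lemma A.1 gives

$$\sigma^2_{C,r}=\sum_{d=r}^mh_d\sum_{|S|=|S'|=d}G_d(S,S')\,\beta_S\beta_{S'}. \tag{11}$$

Use $\binom{w}{i}^{-1}=(w+1)\int_0^1z^i(1-z)^{w-i}dz$ with $w=c+2d-1$. For $e=|S'\setminus S|$, the binomial theorem yields

$$\sum_{J\subseteq S\cap S'}\binom{w}{d-|J|}^{-1}=(c+2d)\int_0^1z^e(1-z)^{c+d-1}dz=\frac{c+2d}{c+d}\,G_d(S,S').$$

Expanding the squares in Equation (3) therefore gives the $d$-th term of Equation (11). □

### A.3 Proof of Theorem 3.2

*Proof sketch.*

1. Condition on one player and fit the two halves of the cube separately.
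2. Compute the extra error caused by requiring the two fits to share their top coefficients.
3. Show that this error has positive coefficients in the $r$-th derivatives, and use induction.

*Proof.* Denote the left side of Equation (4) by $\rho^{a,b}(f)$. Fix $r$ and put $d=r-1$. We use induction on $m$, for all $a,b\ge1$ together. For $m=r-1$, the residual is zero and $\mathcal F_r$ is empty, which starts the induction.

Let $m\ge r$ and fix $j\in M$. On subsets of $M'=M\setminus j$, define $f_0(T)=f(T)$ and $f_1(T)=f(T\cup j)$. The events $x_j=0$ and $x_j=1$ have probabilities $b/\theta$ and $a/\theta$. The corresponding conditional laws are $\pi^{M'}_{a,b+1}$ and $\pi^{M'}_{a+1,b}$. Both have the same matrix $G=G_d^{\theta+1}$, indexed by the $d$-subsets of $M'$. Define vectors on this index set, and two positive weights, by

$$\beta^0_S=\beta_S^{a,b+1}(f_0),\qquad \beta^1_S=\beta_S^{a+1,b}(f_1),\qquad w_0=\frac b\theta h_d^{a,b+1},\qquad w_1=\frac a\theta h_d^{a+1,b}.$$

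Any function $g$ can be written as $g_0+x_j(g_1-g_0)$. Hence $g\in\mathcal P_d$ exactly when $g_0$ and $g_1$ have degree at most $d$ and share the same vector $y$ of degree-$d$ coefficients. Their lower coefficients are unconstrained. By Lemma A.1, the least value of $\mathbb E(f-g)^2$ for a fixed $y$ is

$$\frac b\theta\rho^{a,b+1}(f_0)+\frac a\theta\rho^{a+1,b}(f_1)+\sum_{\epsilon\in\{0,1\}}w_\epsilon\,(y-\beta^\epsilon)^\top G\,(y-\beta^\epsilon).$$

The best $y$ is $(w_0\beta^0+w_1\beta^1)/(w_0+w_1)$. With $\eta=\beta^1-\beta^0$, we obtain

$$\rho^{a,b}(f)=\frac b\theta\rho^{a,b+1}(f_0)+\frac a\theta\rho^{a+1,b}(f_1)+\frac{w_0w_1}{w_0+w_1}\,\eta^\top G\,\eta. \tag{12}$$

To compute $\eta_S$, work under $\pi^{M\setminus S}_{a+d,b+d}$. The conditional mean of $\Delta_Sf$ given $x_j=\epsilon$ is $\beta_S^\epsilon$. Therefore

$$\eta_S=\frac{\operatorname{Cov}(x_j,\Delta_Sf)}{\operatorname{Var}(x_j)}.$$

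Under this law, $x_j-\mathbb Ex_j=H_j^{a+d,b+d}$. Also, $\beta_i^{a+d,b+d}(\Delta_Sf)=\beta^{a,b}_{S\cup i}(f)$ by definition. Parts 2 and 3 of Lemma A.1 now give

$$\eta_S=\beta^{a,b}_{S\cup j}(f)+\frac1{\theta+2d+1}\sum_{i\in M'\setminus S}\beta^{a,b}_{S\cup i}(f). \tag{13}$$

Each $\beta_R^{a,b}(f)$ averages $\Delta_Rf(T)$ with a positive weight on every $T$. Thus $\eta_S$ is a nonnegative combination of the entries of $\nabla_rf$, and the coefficient of $(R,T)$ is positive whenever $R\supset S$.

Every $r$-subset of $M$ contains a $d$-subset of $M'$, and every entry of $G$ is positive. The last term of Equation (12) is therefore represented by a symmetric matrix on $\mathcal F_r$ with all entries positive. The vectors $\nabla_rf_0$ and $\nabla_rf_1$ are subvectors of $\nabla_rf$. By induction, the other two terms contribute symmetric matrices with nonnegative entries. The sum of the three matrices is the required $\Gamma$. □

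## B PROOFS FOR THE OPTIMAL CONSTANTS

### B.1 Classical Facts

We use the Perron–Frobenius theorem in the following form. Let $Q$ be symmetric, entrywise nonnegative and irreducible, and let $W$ be diagonal with positive diagonal entries. Then the maximizers of $y^\top Qy/y^\top Wy$ are exactly the nonzero multiples of one positive vector. In particular, that vector is fixed by every permutation of coordinates that preserves $Q$ and $W$.

The following facts about Laguerre polynomials are in Szegő (1975, Chapters III and V). For an integer $\gamma\ge1$, put $\omega_\gamma(s)=(s+\gamma-1)!/s!$. The polynomials $\phi_s^\gamma=L_s^{(\gamma-1)}/\sqrt{\omega_\gamma(s)}$ are orthonormal for $z^{\gamma-1}e^{-z}dz$ on $(0,\infty)$. Moreover,

$$z\,\frac{L_s^{(\gamma)}}{\omega_{\gamma+1}(s)}=\frac{L_s^{(\gamma-1)}}{\omega_\gamma(s)}-\frac{L_{s+1}^{(\gamma-1)}}{\omega_\gamma(s+1)},\qquad L_s^{(\gamma)}-L_{s-1}^{(\gamma)}=L_s^{(\gamma-1)}, \tag{14}$$

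where $L_{-1}^{(\gamma)}=0$, and

$$\big(z^\gamma e^{-z}(\phi_s^\gamma)'\big)'=-s\,z^{\gamma-1}e^{-z}\phi_s^\gamma. \tag{15}$$

In this basis, multiplication by $z$ is given by the tridiagonal *Jacobi matrix*. Its diagonal entries are $2s+\gamma$, and its entry between $s-1$ and $s$ is $-\sqrt{s(s+\gamma-1)}$. The eigenvalues of its leading $l\times l$ block are the zeros $z$ of $L_l^{(\gamma-1)}$, with eigenvectors $(\phi^\gamma_s(z))_{s<l}$. These zeros are positive and simple.

### B.2 Proof of Theorem 4.1

*Proof sketch.*

1. Use Theorem 3.2 to reduce the lower bound to functions of context size.
2. Use alternating signs to make the same reduction for the upper bound.
3. Identify the remaining difference operator with multiplication by $z^r$.

*Proof.* Call a function *radial* if it depends only on $|T|$.

**Lower extremizers.** Take $\Gamma$ from Theorem 3.2 with $(a,b)=(1,c)$. Permuting the players of $M$ does not change $\sigma^2_{C,r}$. We may therefore average $\Gamma$ over these permutations, keeping both positivity and Equation (4). Let $W$ be the diagonal matrix on $\mathcal F_r$ with entries $p_{C\cup R}(T)$. It is also invariant, and $\mathcal E_{C,r}=(\nabla_rf)^\top W(\nabla_rf)$.

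Maximize $y^\top\Gamma y/y^\top Wy$ over all nonzero $y\in\mathbb R^{\mathcal F_r}$, including vectors that are not derivatives. By Perron–Frobenius, the maximizers are the multiples of one invariant vector $y^*$. Invariance means that $y^*(R,T)$ depends only on $|T|$.

Every sequence of length $m-r+1$ is the $r$-th difference of a sequence of length $m+1$. Hence $y^*=\nabla_rf^-$ for some radial $f^-$. The kernel of $\nabla_r$ is $\mathcal P_{r-1}$, so the optimal lower inequality is an equality exactly on $\mathbb Rf^-+\mathcal P_{r-1}$.

**Upper extremizers.** Put $\tilde f(T)=(-1)^{|T|}f(T)$. Then

$$(\Delta_Rf(T))^2=\Big(\sum_{L\subseteq R}\tilde f(T\cup L)\Big)^2.$$

As a quadratic form in $\tilde f$, the energy therefore has an invariant matrix with nonnegative entries. This matrix is irreducible, because every edge of the cube lies in an $r$-dimensional face. By Perron–Frobenius, the maximizers of $\mathcal E_{C,r}/\mathbb E_{p_C}f^2$ are the multiples of one radial function $f^+$.

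As an eigenvector with a positive eigenvalue, $f^+$ is orthogonal in $L^2(p_C)$ to the kernel $\mathcal P_{r-1}$. Subtracting from any $f$ its projection onto $\mathcal P_{r-1}$ preserves the energy and leaves squared norm $\sigma^2_{C,r}$. Thus the optimal upper inequality is an equality exactly on $\mathbb Rf^++\mathcal P_{r-1}$.

**The radial problem.** Write $f(T)=g(m-t)$, where $g\in\mathbb R^{m+1}$. Define the surjective matrix $B$ by

$$(Bg)(s)=\sum_{i=0}^r(-1)^i\binom ri g(s+i),\qquad 0\le s\le m-r.$$

Then $\Delta_Rf(T)=(Bg)(m-r-t)$. Under $p_C$, the probability that $m-t=s$ is $\frac{c\,m!}{n!}\omega_c(s)$. Under $p_{C\cup R}$, the probability that $m-r-t=s$ is $\frac{k\,(m-r)!}{n!}\omega_k(s)$.

By symmetry, the projection of a radial function onto $\mathcal P_{r-1}$ is radial. The radial members of $\mathcal P_{r-1}$ correspond to $\ker B$. Therefore

$$\mathcal E_{C,r}=\frac{k\,m!}{r!\,n!}\sum_{s=0}^{m-r}\omega_k(s)(Bg)(s)^2,\qquad \sigma^2_{C,r}=\frac{c\,m!}{n!}\min_{\bar g\in\ker B}\sum_{s=0}^m\omega_c(s)\big(g(s)-\bar g(s)\big)^2. \tag{16}$$

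Let $\Omega_k$ and $\Omega_c$ be the diagonal matrices of the weights in these two sums. Put $A=\Omega_k^{1/2}B\,\Omega_c^{-1/2}$ and $y=\Omega_c^{1/2}g$. Then

$$\frac{\mathcal E_{C,r}}{\sigma^2_{C,r}}=\frac{k}{c\,r!}\cdot\frac{\|Ay\|^2}{\operatorname{dist}(y,\ker A)^2}. \tag{17}$$

The extreme values of the last fraction are the extreme nonzero eigenvalues of $A^\top A$. Since $A$ is surjective, they are the extreme eigenvalues of $AA^\top$.

Applying the first identity in Equation (14) $r$ times gives

$$z^r\phi_s^k=\sum_{u=0}^mA_{su}\,\phi_u^c. \tag{18}$$

Take inner products for the weight $z^{c-1}e^{-z}$ and use $c+2r=k+r$. This yields

$$(AA^\top)_{ss'}=\int_0^\infty\phi_s^k(z)\,\phi_{s'}^k(z)\,z^{k+r-1}e^{-z}dz,\qquad 0\le s,s'\le n-k. \tag{19}$$

Thus $AA^\top$ is the leading block of the $r$-th power of the Jacobi matrix with $\gamma=k$. Expanding $P$ in the $\phi_s^k$ shows that Equation (5) is its Rayleigh quotient. Its extreme eigenvalues are $\lambda^\pm$, and Equation (17) completes the proof. □

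### B.3 Proof of Corollary 4.2

*Proof.* For $r=1$, Equation (19) is the leading $m\times m$ block of the Jacobi matrix with $\gamma=c+1$. Hence $\lambda^-=\xi_1$ and $\lambda^+=\xi_m$.

Let $z$ be one of these zeros, and let $\phi=(\phi_s^{c+1}(z))_{s<m}$ be its eigenvector. Then $y=A^\top\phi$ is extremal in Equation (17). The corresponding sequence $g=\Omega_c^{-1/2}y$ is

$$g(s)=\frac{L_s^{(c)}(z)-L_{s-1}^{(c)}(z)}{\omega_c(s)}=\frac{L_s^{(c-1)}(z)}{\omega_c(s)},\qquad 0\le s\le m.$$

At $s=m$ we used $L_m^{(c)}(z)=0$. Finally, $\omega_c(s)=(c-1)!\,L_s^{(c-1)}(0)$. □

### B.4 Proof of Proposition 4.3

*Proof.* Keep $k$ and $\nu=n-k$ fixed. For a nonzero polynomial $P$ of degree at most $\nu$, put $I_i=\int_0^\infty P^2z^{k+i-1}e^{-z}dz$. Let $\Lambda_i=\min_PI_i/I_0$, so that $\Lambda_1=\xi$ and $\Lambda_r=\lambda^-$. Integration by parts gives

$$2\int_0^\infty PP'z^{k+i}e^{-z}dz=I_{i+1}-(k+i)I_i. \tag{20}$$

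**Comparison with $\xi$.** Jensen's inequality gives $I_i/I_0\ge(I_1/I_0)^i$, so $\lambda^-\ge\xi^r$.

For the upper estimate, let $P$ attain $\Lambda_i$. The polynomial $zP'$ also has degree at most $\nu$. Stationarity in that direction, together with Equation (20), gives

$$I_{i+1}-(k+i)I_i=\Lambda_i(I_1-kI_0).$$

Since $I_i=\Lambda_iI_0$, this says $I_{i+1}=\Lambda_i(I_1+iI_0)$. Using Jensen's inequality again,

$$\Lambda_{i+1}\le\Lambda_i\big(\Lambda_i^{1/i}+i\big)\le\big(\Lambda_i^{1/i}+1\big)^{i+1}.$$

By induction, $\Lambda_r^{1/r}\le\xi+r-1$.

**Ratios of consecutive moments.** Now let $P$ be arbitrary. Expanding it in the $\phi_s^{k+i}$ and using Equation (15) gives $\int_0^\infty(P')^2z^{k+i}e^{-z}dz\le\nu I_i$. Put $X_i=I_{i+1}/I_i$. Cauchy–Schwarz in Equation (20) yields $|X_i-k-i|\le2\sqrt{\nu X_i}$, and hence

$$\sqrt{n+i}-\sqrt\nu\ \le\ \sqrt{X_i}\ \le\ \sqrt{n+i}+\sqrt\nu.$$

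The lower estimate at $i=0$ gives $\xi\ge k^2/(\sqrt n+\sqrt\nu)^2\ge k^2/(4n)$, so $\lambda^-\ge(k^2/(4n))^r$. Multiplying the upper estimates for $0\le i<r$ gives $\lambda^+\le4^r(n)_r\le(8n)^r$.

**Test functions.** The choice $P=z^\nu$ gives $\lambda^+\ge(2n-k)_r\ge n^r$.

For the remaining bound, take $f(T)=\binom tr$. All its $r$-th derivatives equal $1$, and all higher derivatives vanish. Thus $\mathcal E_{C,r}=\binom mr$. Equation (11) and the Chu–Vandermonde identity give

$$\frac{\sigma^2_{C,r}}{\binom mr}=h_r^{1,c}\sum_{e=0}^r\binom re\binom{m-r}e\frac{e!}{(k+1)_e}=\frac{c\,r!}{k\,(k)_r}\cdot\frac{(n+1)_r}{(k+1)_r}.$$

By Theorem 4.1, $\lambda^-\le(k)_r(k+1)_r/(n+1)_r$. Since $k+r\le2k$, this is at most $(4k^2/n)^r$. □

## C PROOFS FOR WITHIN-SIZE VARIATION

### C.1 A One-Step Estimate

Call the contexts of size $t$ *level $t$*. Let $\mathcal A_j$ be the space of functions that agree on each level with some member of $\mathcal P_{j-1}$. It is spanned by the functions $x^S\mathbf 1\{|T|=t\}$ with $|S|<j$. Let $\mathcal Z_j(M)$ be its orthogonal complement for counting measure. Since $p_C$ is constant on levels, this is also its complement in $L^2(p_C)$.

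We need three observations.

**(a)** A linear map that commutes with permutations of $M$ preserves $\mathcal A_j$ and $\mathcal Z_j(M)$. Indeed, the image of $x^S\mathbf 1\{|T|=t\}$ is invariant under permutations of $M\setminus S$. It therefore depends only on $T\cap S$ and $|T|$, and lies in $\mathcal A_j$. Applying this to the transposed map gives the claim for $\mathcal Z_j(M)$.

**(b)** A function in $\mathcal Z_j(M)$ vanishes on levels $t<j$ and $t>m-j$. On these levels the indicator of a set $S$ agrees with $x^S$ or with $\prod_{i\in M\setminus S}(1-x_i)$, respectively, and so has degree less than $j$.

**(c)** If $f\in\mathcal Z_j(M)$, then $\Delta_if\in\mathcal Z_{j-1}(M\setminus i)$. To see this, let $i\notin S$ and $|S|<j-1$. Test $f$ against $x_ix^S$ on level $t+1$ and against $(1-x_i)x^S$ on level $t$, and subtract.

**Lemma C.1** (One-step estimate)**.** *Let $1\le j\le m$ and $f\in\mathcal Z_j(M)$. Then*

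$$\sum_{i\in M}\mathbb E_{p_{C\cup i}}(\Delta_if)^2\ \ge\ \frac{c+1}{c}\,\big(j+\xi_{n,c+j}\big)\,\mathbb E_{p_C}f^2.$$

*Proof.* By (b), we may assume $m\ge2j$. Let $f_t$ be the restriction of $f$ to level $t$. Norms and inner products below use counting measure. Define $(\mathsf Ug)(T)=\sum_{i\in T}g(T\setminus i)$ and $\mathsf D=\mathsf U^\top$. By (a), both preserve $\mathcal Z_j(M)$.

Counting common neighbours gives the standard relation $\mathsf{DU}-\mathsf{UD}=(m-2t)I$ on level $t$ (see Proctor, 1982). It implies that, for $g\in\mathcal Z_j(M)$ supported on a level $j\le t\le m-j$,

$$\|\mathsf Ug\|^2\le(t+1-j)(m-t-j)\,\|g\|^2. \tag{21}$$

We verify this by induction on $t$. First, $\|\mathsf Dg\|^2\le(t-j)(m-t+1-j)\|g\|^2$. At $t=j$ this follows from (b). For $t>j$ it follows from Equation (21) at $t-1$, since adjoint maps have equal norms. Adding $(m-2t)\|g\|^2$ then gives Equation (21) at $t$.

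Write $p(t)$ for the value of $p_C$ on level $t$, and let $Q$ be $c/(c+1)$ times the left side of the lemma. We have $p_{C\cup i}(T)=\frac{c+1}{c}p(t)$, and $t\,p(t-1)=(n-t)p(t)$ for $t\ge1$. Expanding the squares gives

$$Q=\sum_{t=j}^{m-j}(m+n-2t)\,p(t)\|f_t\|^2-2\sum_{t=j}^{m-j-1}p(t)\langle\mathsf Uf_t,f_{t+1}\rangle.$$

Put $\gamma=c+j$, $u=m-j-t$ and $y_u=\sqrt{p(t)}\,\|f_t\|$. Then $m+n-2t=2u+\gamma+j$, and

$$\frac{p(t)}{p(t+1)}(t+1-j)(m-t-j)=\frac{t+1-j}{t+1}\,u(u+\gamma-1)\le u(u+\gamma-1).$$

Cauchy–Schwarz and Equation (21) therefore give

$$Q\ \ge\ j\sum_{u=0}^{m-2j}y_u^2+\Bigg[\sum_{u=0}^{m-2j}(2u+\gamma)y_u^2-2\sum_{u=1}^{m-2j}\sqrt{u(u+\gamma-1)}\,y_uy_{u-1}\Bigg].$$

Extend $y$ by zeros to length $n-\gamma+1=m-j+1$. The bracket is then the quadratic form of the Jacobi block of that size, so it is at least $\xi_{n,\gamma}\sum_uy_u^2$. Finally, $\sum_uy_u^2=\mathbb E_{p_C}f^2$. □

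### C.2 Proof of Theorem 4.4

*Proof.* First suppose that $f\in\mathcal Z_r(M)$, and put $\mathcal E_{C,0}=\mathbb E_{p_C}f^2$. For $|R|=i<r$, observation (c) gives $\Delta_Rf\in\mathcal Z_{r-i}(M\setminus R)$. Apply Lemma C.1 to the coalition $C\cup R$ with $j=r-i$. Since $(c+i)+j=k$, the same zero $\xi=\xi_{n,k}$ appears for every $i$. Summing over $R$ counts each set of size $i+1$ exactly $i+1$ times, so

$$(i+1)\,\mathcal E_{C,i+1}\ge\frac{c+i+1}{c+i}\,(\xi+r-i)\,\mathcal E_{C,i}.$$

Chaining these inequalities for $0\le i<r$ gives

$$\mathcal E_{C,r}\ge\frac kc\,\frac{(\xi+1)_r}{r!}\,\mathbb E_{p_C}f^2. \tag{22}$$

For general $f$, write $f=f'+f''$ with $f'\in\mathcal A_r$ and $f''\in\mathcal Z_r(M)$. Then $\tau^2_{C,r}=\mathbb E_{p_C}(f'')^2$. Since $\mathcal P_{r-1}\subseteq\mathcal A_r$, the residual variance of $f'$ is $\sigma^2_{C,r}-\tau^2_{C,r}$.

The matrix of the energy commutes with permutations of $M$. By (a), the energy of $f$ is therefore the sum of the energies of $f'$ and $f''$. Applying Theorem 4.1 to $f'$ and Equation (22) to $f''$ proves Equation (9). The bound $\mathcal E_{C,r}\ge\frac kc\tau^2_{C,r}$ follows from $(\xi+1)_r\ge r!$. Equation (10) follows from $K^-=\frac{c+1}{c}\xi_1$ at $r=1$.

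It remains to show that $k/c$ is the best constant independent of $n$. Fix $c$, $r$ and an integer $l\ge1$. Label $M=\{1,\dots,m\}$ with $m>2r$, and take

$$f=Y^l\prod_{i=1}^r(x_{2i-1}-x_{2i}),\qquad Y=\frac1{m-2r}\sum_{j>2r}x_j.$$

A monomial of degree less than $r$ misses one of the $r$ pairs. Swapping that pair fixes the monomial and negates $f$. Hence $f\in\mathcal Z_r(M)$. Conditioning on $q$ and using the law of large numbers and bounded convergence, we get

$$\tau^2_{C,r}=\mathbb E_{p_C}f^2\ \longrightarrow\ 2^rc\,\mathrm B(2l+r+1,k)\qquad(m\to\infty),$$

where $\mathrm B$ is the beta function.

The sets $R$ in $\mathcal E_{C,r}$ are of three kinds:

- A set containing a whole pair contributes zero.
- Each of the $2^r$ sets with one player from every pair has $(\Delta_Rf)^2=Y^{2l}$. Its contribution tends to $k\,\mathrm B(2l+1,k)$.
- Every other set contains $i\ge1$ players outside the pairs. There are $O(m^i)$ such sets, and each has $|\Delta_Rf|=O(m^{-i})$ uniformly in $T$. Their total contribution tends to zero.

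Consequently,

$$\lim_{m\to\infty}\frac{\mathcal E_{C,r}}{\tau^2_{C,r}}=\frac kc\cdot\frac{\mathrm B(2l+1,k)}{\mathrm B(2l+r+1,k)}=\frac kc\cdot\frac{(2l+k+1)_r}{(2l+1)_r}.$$

The right side tends to $k/c$ as $l\to\infty$. □
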